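# Null controllability of the spherical Grushin equation with a moving axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grushin operator on $\mathbb S^2$ is attached to an axis and degenerates on the corresponding equator. We let this axis follow a prescribed continuous path $\nu$ and study the null controllability of the resulting parabolic equation.

When the control acts on a crown of latitudes $(a,b)$ carried by the axis, the equation is null controllable in time $T$ if $T+\frac14[\nu]_T>\log(1/\cos a)$, and it is not if the opposite strict inequality holds. Here $[\nu]$ is a lower quadratic variation of the path. For control regions at rest, a path that is uniformly rough with exponent $H<1/2$ gives null controllability in every time from every set of positive measure. If instead the axis stays in a plane and has a finite quadratic variation, a hemisphere bounded by that plane never suffices.

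The proofs use approximate solutions whose phase solves a truncated complex Burgers equation. These determine the dissipation rate of the spherical harmonics of high degree.

**Contents.** 1. Introduction. 2. Well-posedness, spherical harmonics and quadratic variation. 3. The equation in a moving frame. 4. Approximate solutions and the dissipation rate. 5. Proof of the main results.

## 1. Introduction

Parabolic equations of Grushin type may need a positive time to be driven to rest, and some control regions never suffice. In the works on this subject known to us, the degeneracy set does not move.

The sphere offers a canonical way to move it. The operator studied by Tamekue [17] is built from the rotations about two orthogonal axes, so it is determined by the third axis. We ask what becomes of the minimal time when this axis moves.

### 1.1. The equation with a fixed axis

For $\partial_x^2+x^2\partial_y^2$ on a rectangle, the positive minimal time was discovered by Beauchard, Cannarsa and Guglielmi [1]. It was computed for vertical strips in [4, 2] and for other regions in [10, 8]. Koenig [12] proved that null controllability always fails if the control misses a horizontal strip.

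On the sphere, let $\mathcal L=(x_2\partial_3-x_3\partial_2)^2+(x_1\partial_3-x_3\partial_1)^2$.

**Theorem 1.1** ([17]). *Let $0<a<b<\pi/2$ and $\omega=\{\sin a<|x_3|<\sin b\}$. The equation $\partial_tf-\mathcal Lf=u\mathbf 1_\omega$ is null controllable in large time, and its minimal time is at least $\log(1/\cos a)$.*

This bound is now known to be sharp. Boulard, Hayat and Trélat [5] obtain this for small $a$ from a general theorem on almost-Riemannian surfaces. They also quote an earlier result [5, §2.3, reference 34] which treats a single crown and proves failure at the critical time. All these operators are independent of time. Non-autonomous Ornstein–Uhlenbeck equations with moving controls are studied in [3].

### 1.2. Moving axis, main results and plan of the proofs

For $\eta\in\mathbb R^3$ let $J_\eta=-i(\eta\times x)\cdot\nabla$. Let $\Delta$ be the round Laplacian. The Grushin operator with axis $\nu\in\mathbb S^2$ is
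$$\mathcal L_\nu=\Delta+J_\nu^2 ,$$
so that $\mathcal L_{e_3}=\mathcal L$. Throughout, $\nu:[0,\infty)\to\mathbb S^2$ is a **continuous** path, and we consider
$$\partial_tf-\mathcal L_{\nu(t)}f=u\mathbf 1_{\omega(t)}\quad\text{in }(0,T)\times\mathbb S^2,\qquad f(0)=f_0 .\tag{1}$$

Equation (1) is *null controllable* in time $T$ if every $f_0\in L^2(\mathbb S^2)$ admits $u\in L^2((0,T)\times\mathbb S^2)$ with $f(T)=0$. The *cost* $C(T)\in[0,\infty]$ is the least constant for which one can always achieve $\|u\|_{L^2}\le C(T)\|f_0\|_{L^2}$. The infimum of the times of null controllability is denoted by $T_{\min}$.

For integers $\ell\ge1$ we set
$$Q_\ell(s,t)=2\ell^2\int_s^t\!\!\int_s^te^{-2\ell|\tau-\tau'|}\,|\nu(\tau)-\nu(\tau')|^2\,d\tau\,d\tau',\qquad[\nu]_T=\liminf_{\ell\to\infty}Q_\ell(0,T)\in[0,\infty].$$
This is an exponentially weighted version of the quadratic variation of Russo and Vallois [16]. We say that $\nu$ *has a finite quadratic variation* on $[0,T]$ if $Q_\ell(0,\cdot)$ converges uniformly there to a finite limit. The limit is $0$ for Hölder paths of exponent greater than $1/2$, and it is the usual bracket for Brownian paths (Lemma 2.3).

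**Theorem 1.** *Let $0<a<b\le\pi/2$. Let $\omega(t)$ be the crown $\{\sin a<x\cdot\nu(t)<\sin b\}$, or its union with the opposite crown. Then (1) is null controllable in time $T$ if*
$$T+\tfrac14[\nu]_T>\log(1/\cos a),$$
*and it is not if $T+\frac14[\nu]_T<\log(1/\cos a)$.*

*Both statements also hold for the fixed crown $\{\sin a<x_3<\sin b\}$, or its union with the opposite crown, provided that $\operatorname{dist}_{\mathbb S^2}(\nu(t),e_3)\le(T-t)\cot a$ on $[0,T]$.*

For instance, if $\nu$ is a spherical Brownian motion with generator $D\Delta$, the minimal time from the moving crown is almost surely $\log(1/\cos a)/(1+D)$.

We call $\nu$ *$H$-rough* on $[0,T_0]$ if there is $c>0$ such that
$$\int_I\!\int_I|\nu(\tau)-\nu(\tau')|^2\,d\tau\,d\tau'\ge c\,|I|^{2+2H}\quad\text{for every interval }I\subset[0,T_0].$$
This is a mean-square form of the Hölder roughness of Hairer and Pillai [11].

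**Theorem 2.** *Let $\nu$ be $H$-rough on $[0,T_0]$ with $0<H<1/2$. Let $\omega\subset\mathbb S^2$ be a fixed measurable set of positive measure. Then (1) is null controllable in every time $T\in(0,T_0]$, and*
$$C(T)\le\exp\big(C\,T^{-1/(1-2H)}\big)$$
*with $C$ independent of $T$. If moreover $\nu$ is $H$-Hölder and $\inf_{x\in\omega}|x\cdot\nu(0)|>0$, then $C(T)\ge\exp\big(c\,T^{-1/(1-2H)}\big)$ for some $c>0$ and all small $T$.*

**Theorem 3.** *Assume that $\nu(t)\cdot e_2=0$ on $[0,T]$ and that $\nu$ has a finite quadratic variation on $[0,T]$. Then (1) is not null controllable in time $T$ from the hemisphere $\{x_2>0\}$.*

Together, these results locate a transition at the exponent $1/2$.

**Corollary 4.** *Let $B$ be a standard fractional Brownian motion of Hurst index $H\in(0,1)$. Let $\sigma>0$ and $\nu(t)=(\sin\sigma B_t,\,0,\,\cos\sigma B_t)$. Almost surely, $T_{\min}$ takes the following values.*

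| | moving crown of latitudes $(a,b)$ | fixed $\omega\subset\{x_2>0\}$ of positive measure |
|---|---|---|
| $H>1/2$ | $\log(1/\cos a)$ | $+\infty$ |
| $H=1/2$ | $\log(1/\cos a)\,/\,(1+\sigma^2/4)$ | $+\infty$ |
| $H<1/2$ | $0$ | $0$ |

The following remark is only heuristic, but it explains the factor $1/4$.

**Remark 1.1.** In degree $\ell$, the slowest modes are the highest weight harmonics of the current axis and their conjugates. They decay like $e^{-\ell t}$, and the other modes relax in a time of order $1/\ell$. The highest weight harmonics of two axes at a small angle $\delta$ have overlap $\cos^{2\ell}(\delta/2)\approx e^{-\ell\delta^2/4}$. Following the axis should therefore cost a further factor $\exp(-\frac\ell4\sum\delta^2)$, the sum running over time steps of order $1/\ell$.

The proofs have three steps.

1. We construct approximate solutions with errors smaller than any exponential. They give the decay rate in degree $\ell$.
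2. These solutions, taken alone or superposed, contradict the observability inequality in the negative cases.
3. In the positive cases, we observe each degree after a short time with an exponential loss, and dissipation compensates for this loss.

The main difficulty is that variables no longer separate. The evolution preserves the degree but mixes the Fourier components in longitude, whereas restriction to a crown does the opposite.

### 1.3. Remarks and open problems

The path is known to the controller. For random paths the results are pathwise, and we do not claim that the controls are adapted.

For constant $\nu$, Theorem 1 gives back the known minimal time, and Theorem 3 is a spherical form of the obstruction in [12]. Testing observability on holomorphic superpositions, with symbols extended to complex frequencies, is an idea from [12, 8]. Lemma 5.1 is a variant of the Lebeau–Robbiano method [13, 14]. The refinement of a crude exponential loss into a sharp one also occurs in [5]. That roughness can enhance dissipation is known for shear flows that are rough in space [6].

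We do not decide the case of equality in Theorem 1. Non-planar versions of Theorem 3, and adapted controls for a Brownian axis, are also left open.

### 1.4. Organization of the paper

Section 2 contains the reduction to observability and the properties of $Q_\ell$. In Section 3 we rewrite the equation on polynomials of one variable. Section 4 constructs the approximate solutions and proves the dissipation estimate. Section 5 proves the negative statements and then the positive ones.

## 2. Well-posedness, spherical harmonics and quadratic variation

### 2.1. Well-posedness and duality

We write $\|\cdot\|$ for the norm of $L^2(\mathbb S^2)$ and for operator norms. Since $\mathcal L_\nu$ has real coefficients, we may work with complex functions.

Let $V_\ell$ be the space of spherical harmonics of degree $\ell$, and $V_{\le\ell}=\bigoplus_{j\le\ell}V_j$. The projections of a function $g$ on these spaces are $g_\ell$ and $g_{\le\ell}$. For $|\nu|=1$, the self-adjoint operator $J_\nu$ preserves $V_\ell$ and has there the simple eigenvalues $n=-\ell,\dots,\ell$. In the corresponding eigenbasis every $J_\eta$ is tridiagonal.

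On $V_\ell$ we have $\mathcal L_\nu=-\ell(\ell+1)+J_\nu^2\le-\ell$. The free equation is thus an ordinary differential equation on $V_\ell$, whose propagator $U_\ell(t,s)$ is a contraction. With $U=\bigoplus U_\ell$, the unique weak solution of (1) in $C([0,T];L^2)$ is
$$f(t)=U(t,0)f_0+\int_0^tU(t,s)\mathbf 1_{\omega(s)}u(s)\,ds .$$

The function $U(T,T-t)^*g(0)$ solves the free equation for the reversed path. **From now on we write $\nu(t)$ and $\omega(t)$ for $\nu(T-t)$ and $\omega(T-t)$.** By the usual duality, $C(T)$ is the best constant in
$$\|g(T)\|\le C(T)\,\mathcal O_T,\qquad\text{where}\quad\mathcal O_\tau^2=\int_0^\tau\|g(t)\|_{L^2(\omega(t))}^2\,dt,\tag{2}$$
among the solutions of
$$\partial_tg=\mathcal L_{\nu(t)}g .\tag{3}$$

**Notation 2.1.** Let $\varpi\le2$ be a nondecreasing modulus of continuity of $\nu$. The symbol $o(1)$ refers to $\ell\to\infty$ and is uniform in the time variables. It depends only on $\varpi$, on an upper bound for $T$, and on the parameters fixed in the statement at hand. The same applies to "$\ell$ large". The only exception is Subsection 5.2, where the path is fixed. We put
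$$\Theta_\ell(s,t)=t-s+\tfrac14Q_\ell(s,t).$$

Our first lemma says that solutions concentrate quickly on the extreme eigenvalues of $J_{\nu(t)}$. Its proof uses a Combes–Thomas weight [7].

**Lemma 2.1.** *Let $\varepsilon,M>0$ and $K=(M+1)/\varepsilon$. For $\ell$ large and $K/\ell\le t\le T$,*
$$\big\|\mathbf 1_{\{|J_{\nu(t)}|\le(1-\varepsilon)\ell\}}\,U_\ell(t,t-K/\ell)\big\|\le e^{-M\ell}.$$

*Proof.* Work on $V_\ell$. Set $s=t-K/\ell$, $J=J_{\nu(t)}$, and $W(\tau)=\exp\big(\ell(\tau-s)(\ell-|J|)\big)$ for $\tau\in[s,t]$. If $g$ solves (3), then
$$\partial_\tau(Wg)=\big(|J|(|J|-\ell)-\ell+WEW^{-1}\big)Wg,\qquad E=J_{\nu(\tau)}^2-J^2 .$$
The first two terms are nonpositive. In the eigenbasis of $J$, the matrix $E$ has five diagonals and norm at most $2\ell^2\varpi(K/\ell)$. Hence $\|WEW^{-1}\|\le10e^{2K}\ell^2\varpi(K/\ell)$. Gronwall's lemma gives $\|e^{K(\ell-|J|)}g(t)\|\le e^{o(\ell)}\|g(s)\|$, and the claim follows. ∎

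### 2.2. The quadratic variation

For $r\le s\le t$, the difference $Q_\ell(r,t)-Q_\ell(r,s)-Q_\ell(s,t)$ lies between $0$ and $4\ell^2\int_0^\infty\tau e^{-2\ell\tau}\varpi(\tau)^2d\tau$. Also $Q_\ell(s,s+K/\ell)\le2K^2\varpi(K/\ell)^2$. Therefore, for fixed $K$,
$$\Theta_\ell(r,t)=\Theta_\ell(r,s)+\Theta_\ell(s,t)+o(1),\qquad\Theta_\ell(s,s+K/\ell)=o(1).\tag{4}$$
In particular, time reversal preserves the existence of a finite quadratic variation. It clearly preserves $[\nu]_T$ and roughness as well.

Define the moving average $\gamma=\gamma_\ell$ of the axis by
$$\dot\gamma=2\ell(\nu-\gamma),\qquad\gamma(0)=\nu(0).$$

**Lemma 2.2.** *We have $|\nu-\gamma|=o(1)$ and*
$$4\ell\int_0^t|\nu-\gamma|^2=Q_\ell(0,t)+o(1),\qquad4\ell\int_0^t\frac{|\nu\times\gamma|^2}{|\gamma|^2}=Q_\ell(0,t)+o(1)\big(1+Q_\ell(0,t)\big).$$

*Proof.* Extend $\nu$ by $\nu(0)$ to negative times, so that $\gamma(t)=\int_0^\infty2\ell e^{-2\ell r}\nu(t-r)\,dr$. Then
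$$\delta(t):=2(1-\nu\cdot\gamma)=\int_0^\infty2\ell e^{-2\ell r}|\nu(t)-\nu(t-r)|^2\,dr=o(1),$$
and $|\nu-\gamma|^2\le\delta$ by Jensen's inequality. Moreover,
$$2\ell\int_0^t\delta=Q_\ell(0,t)+\int_0^t2\ell e^{-2\ell\tau}|\nu(\tau)-\nu(0)|^2d\tau=Q_\ell(0,t)+o(1).$$
It remains to integrate the identities $4\ell|\nu-\gamma|^2=2\ell\delta-\frac d{dt}|\gamma|^2$ and $|\nu\times\gamma|^2=|\nu-\gamma|^2-\delta^2/4$. ∎

**Lemma 2.3.**

1. *If $\nu$ is $\alpha$-Hölder, then $Q_\ell(0,T)\le CT\ell^{1-2\alpha}$.*
2. *If $\nu$ is $H$-rough, there is $c'>0$ such that $Q_\ell(s,t)\ge c'(t-s)\ell^{1-2H}$ whenever $t-s\ge1/\ell$.*
3. *If $d\nu=\mathsf b\,dt+\mathsf s\,dW$ is an Itô process with bounded coefficients, then almost surely $Q_\ell(0,t)\to\int_0^t\operatorname{tr}(\mathsf s\mathsf s^*)$, locally uniformly in $t$.*
4. *The path of Corollary 4 is almost surely $H'$-rough on $[0,T_0]$, for every $H'>H$.*

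*Proof.* Item 1 is a direct integration. For item 2, apply the definition to $\lfloor\ell(t-s)\rfloor$ disjoint intervals of length $1/\ell$.

For item 3, put $y=\nu-\gamma$. Itô's formula gives
$$4\ell\int_0^t|y|^2=\int_0^t\operatorname{tr}(\mathsf s\mathsf s^*)-|y(t)|^2+2\int_0^ty\cdot\mathsf b+2\int_0^ty\cdot\mathsf s\,dW .$$
Since $\mathbb E|\nu(t)-\nu(s)|^4\le C|t-s|^2$, Jensen's inequality gives $\mathbb E|y|^4\le C\ell^{-2}$. By the Burkholder–Davis–Gundy inequality, the supremum of the last term on $[0,T]$ has fourth moment $O(\ell^{-2})$. This is summable, so that term tends to $0$ almost surely. We conclude by Lemma 2.2.

For item 4, the variable $\int_I\int_I|B_\tau-B_{\tau'}|^2$ has the law of $|I|^{2+2H}\sum_ia_iN_i^2$. Here the $N_i$ are independent standard Gaussians, and the $a_i\ge0$ do not depend on $I$. Infinitely many $a_i$ are positive, so $\mathbb P(\sum a_iN_i^2<\epsilon)\le C_p\epsilon^p$ for every $p$.

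By the Borel–Cantelli lemma, almost surely the double integral is at least $|I|^{2+2H'}$ on all sufficiently small dyadic subintervals of $[0,T_0]$. On sufficiently small intervals we also have $|\nu(\tau)-\nu(\tau')|\ge\frac\sigma2|B_\tau-B_{\tau'}|$. Every interval contains such a dyadic interval of comparable length. ∎

## 3. The equation in a moving frame

### 3.1. Spherical harmonics as polynomials

Let $\zeta=x_1+ix_2$, $J_3=J_{e_3}$ and $J_\pm=J_{e_1}\pm iJ_{e_2}$. Let $c_j=\|\zeta^j\|^{-1}$, so that $c_j=e^{o(j)}$. We identify the polynomials of degree at most $2j$ in a variable $z$ with $V_j$ through
$$\iota_jz^k=c_j\frac{(2j-k)!}{(2j)!}\,J_-^k\zeta^j .$$
This is the standard polynomial model of the spin $j$ representation [15]. The vectors $\iota_jz^k$ are orthogonal, with norms $\binom{2j}k^{-1/2}$. The generators become
$$J_3=\lambda-z\partial_z,\qquad J_+=\partial_z,\qquad J_-=2\lambda z-z^2\partial_z,\tag{5}$$
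with $\lambda=j$. We shall also use (5) for complex $\lambda$, on arbitrary power series.

For $h=\sum h_kz^k$ put $|h|_\rho=\sum|h_k|\rho^k$. This norm is submultiplicative. Let $\pi_d$ be the truncation to degrees at most $d$. For $d\le2j$ we have
$$|h_0|\le\|\iota_j\pi_dh\|\le|h|_1 .\tag{6}$$

**Lemma 3.1.** *For $k\le j$ we have $\iota_jz^k=c_j\,q_k(j,x_3)\,\zeta^{j-k}$, where $q_k(\lambda,x_3)$ is rational in $\lambda$ and satisfies $|q_k(\lambda,x_3)|\le2^k$ for $\operatorname{Re}\lambda\ge k$ and $|x_3|\le1$.*

*Proof.* The derivation $J_-$ maps $\zeta,x_3,\bar\zeta$ to $-2x_3,\bar\zeta,0$. Hence $\sum_kw^kJ_-^k\zeta^j/k!=(\zeta-2wx_3-w^2\bar\zeta)^j$. If $w$ is replaced by $\zeta w$, the right side becomes $\zeta^j\big(1+(1-x_3)w\big)^j\big(1-(1+x_3)w\big)^j$. This gives the formula, with
$$q_k(\lambda,x_3)=\binom{2\lambda}k^{-1}\sum_{r=0}^k\binom\lambda r\binom\lambda{k-r}(1-x_3)^r(-1-x_3)^{k-r}.$$
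For $r\le k\le\operatorname{Re}\lambda$ we have $\big|\binom\lambda r\big|\le|\lambda|^r/r!$ and $\big|\binom{2\lambda}k\big|\ge|\lambda|^k/k!$. The binomial theorem gives the bound. ∎

### 3.2. The moving frame

Fix a rotation $R(0)$, independent of $\ell$, with $R(0)e_3=\nu(0)$. For $\ell$ large, define $R(t)\in SO(3)$ by
$$\dot Rx=2\ell|\gamma|^{-2}(\gamma\times\nu)\times Rx .$$
Then $Re_3=\gamma/|\gamma|$, since both sides solve the same linear equation. Put $\mu=R^{-1}\nu$ and $m=\mu_1+i\mu_2$. We have $|m|=|\nu\times\gamma|/|\gamma|$, so Lemma 2.2 gives
$$m=o(1),\qquad\mu_3=1+o(1),\qquad t+\ell\int_0^t|m|^2=\Theta_\ell(0,t)+o(1)\big(1+\Theta_\ell(0,t)\big).\tag{7}$$

Note that $R^{-1}\dot Rx=\Omega\times x$ with $\Omega=2\ell|\gamma|^{-1}e_3\times\mu$. Hence $g$ solves (3) if and only if $\tilde g=g\circ R$ solves $\partial_t\tilde g=(\mathcal L_\mu+iJ_\Omega)\tilde g$. In the model (5), this generator is
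$$\mathcal A_\lambda=-\lambda(\lambda+1)+(\lambda p+v\partial_z)^2+\frac\ell{|\gamma|}\big((\bar m+mz^2)\partial_z-2\lambda mz\big),$$
where
$$p=\mu_3+mz,\qquad v=\frac{\bar m}2-\mu_3z-\frac m2z^2 .$$
Here we used $J_\mu=\mu_3J_3+\frac12(\bar mJ_++mJ_-)$ and $iJ_\Omega=\ell|\gamma|^{-1}(\bar mJ_+-mJ_-)$. The integer $\ell$ fixes the frame, while $\lambda$ is the degree.

## 4. Approximate solutions and the dissipation rate

We look for solutions of $\partial_th=\mathcal A_\lambda h$ of the form
$$h(t,z)=\exp\Big(\chi(t)+\lambda\int_0^z\psi(t,z')\,dz'\Big).$$
With primes denoting $z$-derivatives, a direct computation gives $\mathcal A_\lambda h=\lambda(G-1)h$, where $G=G_0+G_1+G_2$ and
$$\begin{aligned}
G_0&=\lambda(p^2-1)+mv-\frac{2\ell}{|\gamma|}mz,\\
G_1&=2\lambda pv\psi+v(v\psi)'+\frac\ell{|\gamma|}(\bar m+mz^2)\psi,\\
G_2&=\lambda(v\psi)^2 .
\end{aligned}$$
The resulting equation for $\psi$ is of Burgers type. It amplifies the Taylor coefficients of high order, so we truncate it.

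**Notation 4.1.** Fix $\beta\in(0,1]$ and $\rho\ge2$. Let
$$d=\lceil\beta\ell\rceil,\qquad\Lambda=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge d,\ |\lambda|\le5\ell\}.$$
For $\lambda\in\Lambda$ and $|w|\le\beta/(200\rho)$, define the polynomial $\psi$ of degree less than $d$ and the scalar $\chi$ by
$$\dot\psi=(\pi_dG)',\qquad\dot\chi=\lambda\big(G|_{z=0}-1\big),\qquad\psi|_{t=0}=w,\qquad\chi(0)=0 .\tag{8}$$
The estimates below are uniform in $\lambda$ and $w$.

**Lemma 4.1.** *For $\ell$ large, the solution of (8) exists on $[0,T]$ and is holomorphic in $\lambda$ in the interior of $\Lambda$. Moreover:*

*(a) $|\psi|_\rho\le|w|+o(1)$.*

*(b) If $\beta=1$ and $\lambda=\ell$, then $\big|\chi(t)/\ell+\Theta_\ell(0,t)\big|\le\big(4|w|+o(1)\big)\big(1+\Theta_\ell(0,t)\big)$.*

*(c) If $w=0$, then $|\chi(t)|\le C_\beta\,\ell\,\big(1+\Theta_\ell(0,t)\big)$.*

*Proof.* Let $\mathcal D=|(z\psi)'|_\rho=\sum_{k=1}^dk|\psi_{k-1}|\rho^{k-1}$. Then $|\psi|_\rho\le\mathcal D$, $|\psi'|_\rho\le\mathcal D$ and $|\psi''|_\rho\le\ell\mathcal D$. By (7), the coefficients of $p-1$ and $v+z$ are $o(1)$. We estimate the three parts of $G'$.

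1. Since $v'=-p$, we have $G_0'=m\big((2\lambda-1)p-2\ell/|\gamma|\big)$. Hence
$$|G_0'|_\rho\le\big(2|\lambda-\ell|+o(\ell)\big)|m| .$$
The frame was chosen to produce this cancellation at $\lambda=\ell$.

2. We have $G_1=-2\lambda z\psi+z(z\psi)'+r_1\psi+r_2\psi'$. Here $r_1$ and $r_2$ are polynomials of degree at most $4$, with coefficients $o(\ell)$ and $o(1)$ respectively. Thus $|(r_1\psi+r_2\psi')'|_\rho\le o(\ell)\mathcal D$. The derivative of the first two terms is $\sum_{k\le d}k(k-2\lambda)\psi_{k-1}z^{k-1}$, and $\operatorname{Re}(k-2\lambda)\le-\beta\ell$.

3. Since $|v\psi|_\rho\le2\rho|\psi|_\rho$ and $|(v\psi)'|_\rho\le2\mathcal D$, we have $|G_2'|_\rho\le40\ell\rho|\psi|_\rho\mathcal D$.

As long as $|\psi|_\rho\le\beta/(160\rho)$, it follows that for almost every $t$
$$\frac d{dt}|\psi|_\rho\le-\frac{\beta\ell}2|\psi|_\rho+\big(2|\lambda-\ell|+o(\ell)\big)|m| .\tag{9}$$
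The last term is $o(\ell)$. A continuity argument now gives existence on $[0,T]$ and (a). The solution is holomorphic in $\lambda$ because (8) is polynomial in $(\psi,\lambda)$.

Next, $\mu_3^2-1=-|m|^2$ and $v(0)=\bar m/2$. Evaluating $G$ at $z=0$ therefore gives
$$\big|\,G|_{z=0}+\lambda|m|^2\big|\le|m|^2+7\ell\,|m|\,|\psi|_\rho .$$
By (9) and Young's convolution inequality,
$$\big\||\psi|_\rho\big\|_{L^2(0,t)}\le\frac{|w|}{\sqrt{\beta\ell}}+\Big(\frac{4|\lambda-\ell|}{\beta\ell}+o(1)\Big)\|m\|_{L^2(0,t)} .$$
With $E=\ell\int_0^t|m|^2$, the Cauchy–Schwarz inequality yields
$$\Big|\frac{\chi(t)}\lambda+t+\frac\lambda\ell E\Big|\le7|w|\sqrt{E/\beta}+\Big(\frac{28|\lambda-\ell|}{\beta\ell}+o(1)\Big)E .$$
Together with (7) and $2\sqrt E\le1+E$, this proves (b) and (c). ∎

For $1\le\rho'\le\rho$, submultiplicativity gives
$$|h|_{\rho'}\le\exp\big(\operatorname{Re}\chi+|\lambda|\,\rho'\,|\psi|_\rho\big).\tag{10}$$

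**Lemma 4.2.** *Let $\lambda=j\in\Lambda$ be an integer. Let $g$ be the solution of (3) with $g(0)\circ R(0)=\iota_j\pi_de^{jwz}$. For $\ell$ large,*
$$\big\|g(t)\circ R(t)-\iota_j\pi_dh(t)\big\|\le\rho^{-d}\,e^{\ell}\,\max_{[0,t]}e^{\operatorname{Re}\chi}.$$

*Proof.* By (8), $\partial_th-\mathcal A_jh=-j(G-\pi_dG)h$, which is divisible by $z^{d+1}$. Hence
$$(\partial_t-\mathcal A_j)\pi_dh=(\pi_d\mathcal A_j-\mathcal A_j\pi_d)h .$$
The operator $\mathcal A_j$ shifts degrees by at most $2$, and its matrix entries in degrees up to $d+2$ are $O(\ell^2)$. So the right side is a polynomial of degree at most $d+2\le2j$ which involves only $h_{d-1},\dots,h_{d+2}$.

By (6), (10) and Lemma 4.1(a), its image under $\iota_j$ has norm at most $C\ell^2\rho^{1-d}e^{\operatorname{Re}\chi+\ell/2}$. The evolution on $V_j$ is a contraction, so Duhamel's formula gives the result. ∎

We record the case $w=0$. Let $g^j$ be the solution of (3) with $g^j(0)=c_j\zeta^j\circ R(0)^{-1}$. It does not depend on $\ell$.

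**Proposition 4.1.** *Fix $\beta\in(0,1]$, $M,M'>0$ and $\rho\ge2$, and take $w=0$. For all large $\ell$ with $\Theta_\ell(0,T)\le M$, we have $|h|_\rho=e^{\operatorname{Re}\chi+o(\ell)}$ on $\Lambda$. For integers $\lambda=j\in\Lambda$ we also have*
$$\big\|g^j(t)\circ R(t)-\iota_j\pi_dh(t)\big\|\le e^{-M'\ell},\qquad\|g^j(t)\|=e^{\operatorname{Re}\chi(t)+o(\ell)}.\tag{11}$$
*In particular,*
$$\|g^\ell(t)\|=e^{-\ell\,\Theta_\ell(0,t)+o(\ell)}.\tag{12}$$

*Proof.* The solution of (8) does not depend on $\rho$, and $w=0$ is admissible for every $\rho$. The first claim follows from (10) and Lemma 4.1(a).

By Lemma 4.1(c), $|\chi|\le C_\beta(1+M)\ell$. So Lemma 4.2, applied with a large enough radius, gives the error bound for any $M'$. Taking $M'>C_\beta(1+M)$ and using (6), we obtain the norm of $g^j$. Finally, (12) follows from Lemma 4.1(b). ∎

We now let $w$ vary, and show that no solution of degree $\ell$ decays at a slower exponential rate.

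**Proposition 4.2.** *Let $M,\varepsilon>0$. For $\ell$ large and all $0\le s\le t\le T$,*
$$\|U_\ell(t,s)\|\le\exp\Big(-\ell\big(\min\{\Theta_\ell(s,t),M\}-\varepsilon\big)\Big).$$

*Proof.* Take $\beta=1$, $\lambda=\ell$ and $\rho=e^{M+2}$. Choose $0<r\le1/(200\rho)$ with $4r(1+M)+r<\varepsilon$. Set $K=2(M+1)/r^2$ and $s'=s+K/\ell$. If $t\le s'$, the claim follows from (4) and contractivity. Otherwise $\Theta_\ell(s',t)=\Theta_\ell(s,t)+o(1)$, and we apply the preceding construction to the path $\nu(s'+\cdot)$.

Let $g(s)\in V_\ell$ have norm $1$. By Lemma 2.1, up to an error of norm $e^{-M\ell}$, the vector $g(s')$ is a combination of the unit vectors
$$Y_k=\tbinom{2\ell}k^{1/2}(\iota_\ell z^k)\circ R(0)^{-1},\qquad k\le r^2\ell/2,$$
and of their complex conjugates. The coefficients have modulus at most $1$. Since (3) is real, it is enough to estimate $U_\ell(t,s')Y_k$.

The monomial $z^k$ is the mean of $k!\,(\ell w)^{-k}\pi_\ell e^{\ell wz}$ over the circle $|w|=r$. Moreover,
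$$\tbinom{2\ell}k^{1/2}k!\,(\ell r)^{-k}\le\big(2k/(\ell r^2)\big)^{k/2}\le1 .$$
Lemma 4.1(b) gives $\operatorname{Re}\chi\le\ell$. Hence Lemma 4.2, (6) and (10) imply
$$\|U_\ell(t,s')Y_k\|\le\max_{|w|=r}e^{\operatorname{Re}\chi(t-s')+\ell(r+o(1))}+e^{-M\ell}.$$

By Lemma 4.1(b), $\operatorname{Re}\chi(t-s')/\ell\le-\Theta+(4r+o(1))(1+\Theta)$ with $\Theta=\Theta_\ell(s',t)$. The right side decreases with $\Theta$, so we may replace $\Theta$ by $\min\{\Theta,M\}$. Summing at most $2\ell+1$ terms completes the proof. ∎

## 5. Proof of the main results

Recall that time has been reversed. The hypothesis on the fixed crown in Theorem 1 now reads $\operatorname{dist}(\nu(t),e_3)\le t\cot a$.

### 5.1. Proof of the lower bounds in Theorems 1 and 2

**Proposition 5.1.** *Let $A>0$. Assume that $|x\times\nu(t)|\le e^{t-A}$ for all $t\in[0,T]$ and $x\in\omega(t)$. Then, for every large $\ell$ with $\Theta_\ell(0,T)\le A$,*
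$$C(T)\ge\exp\Big(\ell\big(A-\Theta_\ell(0,T)-o(1)\big)\Big).$$

*Proof.* We test (2) on $g^\ell$, using Proposition 4.1 with $\beta=1$, $\rho=2e^A$ and $M=M'=A$. If $R(t)x\in\omega(t)$, then
$$|\zeta|=|R(t)x\times R(t)e_3|\le e^{t-A}+o(1).$$
At such points, Lemma 3.1 and Lemma 4.1(b) give
$$|\iota_\ell\pi_\ell h|\le c_\ell\sum_{k\le\ell}|h_k|\,2^k|\zeta|^{\ell-k}\le e^{\ell(t-A+o(1))}|h|_\rho=e^{\ell(t-A-\Theta_\ell(0,t)+o(1))}.$$
Since $\Theta_\ell(0,t)\ge t$, we get $\mathcal O_T\le e^{-\ell A+o(\ell)}$. We conclude by (12). ∎

In Theorem 1, take $A=\log(1/\cos a)$. On the moving crowns, $|x\times\nu(t)|\le e^{-A}$. On the fixed crowns, with $\delta=\operatorname{dist}(\nu(t),e_3)$,
$$|x\times\nu(t)|\le\cos\big(\max\{a-\delta,0\}\big)\le\cos a+\delta\sin a\le e^{\delta\tan a}\cos a\le e^{t-A}.$$
If $\liminf_\ell\Theta_\ell(0,T)<A$, Proposition 5.1 applied along a subsequence gives $C(T)=\infty$. This is the negative statement of Theorem 1.

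Under the additional assumptions of Theorem 2, there is $A>0$ such that $|x\times\nu(t)|\le e^{-A}$ on $[0,T]\times\omega$ for all small $T$. By Lemma 2.3, $\Theta_\ell(0,T)\le CT\ell^{1-2H}$. Choose $\ell=\lfloor(A/(2CT))^{1/(1-2H)}\rfloor$. Proposition 5.1 then gives $C(T)\ge e^{A\ell/4}$ for small $T$, which is the lower bound of Theorem 2.

### 5.2. Proof of Theorem 3

Choose $R(0)$ fixing $e_2$. Since $\gamma\times\nu$ is parallel to $e_2$, every $R(t)$ fixes $e_2$. So $R(t)$ preserves the hemisphere $\{x_2>0\}$, and $m$ is real.

Let $\Theta(t)=\lim_\ell\Theta_\ell(0,t)$, a continuous nonnegative function, and put $\theta=e^{-\Theta(T)}$. Choose $\beta\in(0,1/2)$ with
$$2\beta\log\frac e{2\beta}<\theta .\tag{13}$$
In particular $2\beta<\theta$. We take $w=0$ and display the dependence on $\lambda$.

**Step 1: the phase at complex degrees.** We claim that
$$\chi(t;\lambda)=-\lambda\Theta(t)+o(\ell),\tag{14}$$
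uniformly for $t\in[0,T]$ and for $\lambda/\ell$ in compact subsets of $\{\operatorname{Re}s>\beta,\ |s|<5\}$.

Take any sequences $\ell\to\infty$ and $t_\ell\to t$. By Lemma 4.1(c) and Montel's theorem, a subsequence of the functions $s\mapsto\chi(t_\ell;\ell s)/\ell$ converges locally uniformly on this domain.

Given a real $s\in(\beta,5)$, choose integers $j$ with $j/\ell\to s$. As $m$ is real, so is $\chi(t_\ell;j)$. Compare (11) with (12), the latter written with $j$ in place of $\ell$. This gives $\chi(t_\ell;j)=-j\Theta_j(0,t_\ell)+o(\ell)$. The limit is therefore $-s\Theta(t)$ for real $s$, hence for all $s$. This proves (14).

**Step 2: a solution that is large at time $T$.** Set
$$g=\sum_{2d<j\le3\ell}\frac{(i\ell)^j}{j!\,c_j}\,g^j .$$
The terms are orthogonal. Keeping only $j=\lfloor\theta\ell\rfloor$, we obtain from (12) and Stirling's formula
$$\|g(T)\|\ge e^{\theta\ell-o(\ell)}.\tag{15}$$

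**Step 3: its size on the hemisphere.** Let $x_2>0$ and $\xi=x_2-ix_1$. Then $\zeta=i\xi$, $|\xi|\le1$ and $|\arg\xi|<\pi/2$. Apply Lemma 3.1 and (11) with $M'=2$. Up to an error $o(1)$ in $L^2$, the function $g(t)\circ R(t)$ equals
$$\Sigma=\sum_{2d<j\le3\ell}\frac{(-\ell)^j}{j!}F(j),\qquad F(\lambda)=\sum_{k\le d}i^{-k}\,h_k(t;\lambda)\,q_k(\lambda,x_3)\,\xi^{\lambda-k}.$$
By the residue theorem,
$$\Sigma=\frac1{2i}\oint\frac{\ell^\lambda F(\lambda)}{\Gamma(\lambda+1)\sin\pi\lambda}\,d\lambda ,$$
where the contour bounds the rectangle $2d+\frac12\le\operatorname{Re}\lambda\le3\ell+\frac12$, $|\operatorname{Im}\lambda|\le3\ell$.

On this contour, (14) gives $\operatorname{Re}\chi\le o(\ell)$. By Lemma 3.1 and Proposition 4.1,
$$|F(\lambda)|\le e^{\frac\pi2|\operatorname{Im}\lambda|}\,|h|_2\le e^{\frac\pi2|\operatorname{Im}\lambda|+o(\ell)}.$$
We also have $|\sin\pi\lambda|\ge\frac14e^{\pi|\operatorname{Im}\lambda|}$ there, and Stirling's formula gives
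$$|\Gamma(\lambda+1)|\ge(|\lambda|/e)^{\operatorname{Re}\lambda}\,e^{-\frac\pi2|\operatorname{Im}\lambda|}.$$
So the integrand is at most $(e\ell/|\lambda|)^{\operatorname{Re}\lambda}e^{o(\ell)}$. On three sides $|\lambda|\ge3\ell$, and this bound is at most $e^{o(\ell)}$. On the left side it is at most $(e/(2\beta))^{2\beta\ell}e^{o(\ell)}$. These estimates are uniform in $t$ and $x$, so
$$\mathcal O_T\le\exp\Big(2\beta\ell\log\frac e{2\beta}+o(\ell)\Big).$$
By (13) and (15), inequality (2) cannot hold with a finite constant. ∎

### 5.3. Proof of the positive statements of Theorems 1 and 2

We use the spectral inequality of Dicke and Veselić [9, Theorem 1.3 and Remark 1.7]. If $\omega\subset\mathbb S^2$ has positive measure, there is $C_1\ge1$, depending only on this measure, such that
$$\|f\|\le e^{C_1L}\|f\|_{L^2(\omega)}\qquad\text{for all }L\ge1\text{ and }f\in V_{\le L}.\tag{16}$$
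In this subsection the sets $\omega(t)$ have constant measure, and $g$ is any solution of (3).

**Lemma 5.1.** *Let $\kappa\in(0,1]$, $K>0$ and $\tau\in(0,T]$. Choose $K'>0$ with $2^{-\kappa}(K+K')\le K'-1$, and put $t_\ell=K'\ell^{-\kappa}$. Let $\ell_1\ge1$ satisfy $t_{\ell_1}\le\tau$.*

*Assume that for all $\ell\ge\ell_1$ and $t\le\tau$ there is an orthogonal projection $\Pi$ which commutes with $\Delta$ and with $\mathbf 1_{\omega(t)}$, is the identity on $V_{\le\ell}$, and satisfies*
$$\|\Pi\,U_j(t,t-Kj^{-\kappa})\|\le e^{-(3C_1+1)j}\qquad\text{whenever }j>2\ell\text{ and }Kj^{-\kappa}\le t .$$
*Then*
$$\|g_{\le\ell}(t_\ell)\|\le e^{3C_1\ell}\,\mathcal O_\tau\qquad\text{for all }\ell\ge\ell_1.\tag{17}$$

*Proof.* Let $S=\sup_{\ell\ge\ell_1}e^{-3C_1\ell}\|g_{\le\ell}(t_\ell)\|$, which is finite. Given $\ell\ge\ell_1$, choose $t\in[t_\ell-\ell^{-\kappa},t_\ell]$ with $\|g(t)\|_{L^2(\omega(t))}\le\ell^{1/2}\mathcal O_\tau$.

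For $j>2\ell$, the choice of $K'$ gives $t-Kj^{-\kappa}\ge t_j$. Hence $\|\Pi g_j(t)\|\le e^{-j}S$. Applying (16) to $\Pi g_{\le2\ell}(t)$, we find
$$\|g_{\le\ell}(t_\ell)\|\le\|\Pi g_{\le2\ell}(t)\|\le e^{2C_1\ell}\Big(\|\Pi g(t)\|_{L^2(\omega(t))}+\sum_{j>2\ell}\|\Pi g_j(t)\|\Big)\le e^{2C_1\ell}\big(\ell^{1/2}\mathcal O_\tau+S\big).$$
Since $\ell^{1/2}e^{-C_1\ell}\le1/2$, it follows that $S\le\frac12(\mathcal O_\tau+S)$. ∎

*Proof of the upper bound in Theorem 2.* Let $\kappa=1-2H$. By Lemma 2.3, there is $K\ge1$ such that $\Theta_j(t-Kj^{-\kappa},t)\ge3C_1+2$ whenever $Kj^{-\kappa}\le t\le T$. Proposition 4.2 then gives
$$\|U_j(t,t-Kj^{-\kappa})\|\le e^{-(3C_1+1)j}\qquad\text{for }j\ge\ell_0 ,$$
where $K$ and $\ell_0$ do not depend on $T\le T_0$.

Let $\ell_1\ge\ell_0$ be the least integer with $(K+K')\ell_1^{-\kappa}\le T$, so that $\ell_1\le CT^{-1/\kappa}$. Lemma 5.1 applies with $\Pi=\mathrm{Id}$ and $\tau=T$. For $j>\ell_1$ it gives
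$$\|g_j(T)\|\le e^{-(3C_1+1)j}\|g_j(t_j)\|\le e^{-j}\mathcal O_T .$$
Hence $\|g(T)\|\le(e^{3C_1\ell_1}+1)\,\mathcal O_T$. ∎

For crowns, the loss $3C_1$ in (17) must be lowered to $\log(1/\cos a)$.

**Proposition 5.2.** *Let $\omega(t)=\{\sin a<x\cdot\nu(t)<\sin b\}$, and assume that $T+\frac14[\nu]_T>\log(1/\cos a)$. For every $\tau\in(0,T]$ there is $C$ such that all solutions of (3) satisfy $\|g(T)\|\le C\,\mathcal O_\tau$.*

*Proof.* Choose $a'\in(a,b)$ such that $A'=\log(1/\cos a')<T+\frac14[\nu]_T$. Let $P_n=P_n(t)$ be the orthogonal projection on $\ker(J_{\nu(t)}-n)$. It commutes with $\Delta$ and with $\mathbf 1_{\omega(t)}$.

**Step 1: a spectral inequality at fixed $n$.** Take coordinates in which $\nu(t)=e_3$. Every $f\in P_nV_{\le L}$ has the form $\zeta^{|n|}\varphi(x_3)$ or $\bar\zeta^{|n|}\varphi(x_3)$, where $\varphi$ is a polynomial of degree at most $L-|n|$. Expanding $\varphi$ in the Legendre polynomials of $I=(\sin a,\sin a')$ gives
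$$\|\varphi\|_{L^2(-1,1)}\le e^{C_2(\deg\varphi+1)}\|\varphi\|_{L^2(I)},$$
with $C_2$ depending only on $I$. Since $|\zeta|\ge e^{-A'}$ when $x_3\in I$, we obtain
$$\|f\|\le e^{A'|n|+C_2(L-|n|+1)}\,\|f\|_{L^2(\omega(t))}.\tag{18}$$

**Step 2: a crude bound.** Fix $\varepsilon\in(0,1/2]$ such that
$$M:=A'+(3C_2+3)\varepsilon<T+\tfrac14[\nu]_T ,$$
and let $K=(3C_1+2)/\varepsilon$. By Lemma 2.1, for $j$ large,
$$\big\|\mathbf 1_{\{|J_{\nu(t)}|\le(1-\varepsilon)j\}}\,U_j(t,t-K/j)\big\|\le e^{-(3C_1+1)j}.\tag{19}$$
So Lemma 5.1 applies with $\kappa=1$ and $\Pi=\sum_{|n|\le\ell}P_n$. Thus (17) holds for all large $\ell$.

**Step 3: the sharp bound.** For $\ell$ large, choose $t\le\tau$ with $K+K'\le\ell t\le K+K'+1$ and $\|g(t)\|_{L^2(\omega(t))}\le\ell^{1/2}\mathcal O_\tau$. For $j\ge\ell$ we have $t-K/j\ge t_j$. Hence (17) and (19) give
$$\|P_ng_j(t)\|\le e^{-j}\mathcal O_\tau\qquad\text{if }j\ge\ell\text{ and }|n|\le(1-\varepsilon)j .\tag{20}$$
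This controls $P_ng_\ell(t)$ for $|n|\le(1-\varepsilon)\ell$.

Now let $(1-\varepsilon)\ell<|n|\le\ell$, and put $L=\lfloor(1+2\varepsilon)\ell\rfloor$. Then $L-|n|\le3\varepsilon\ell$, and (20) applies to every $j>L$. By (18),
$$\|P_ng_\ell(t)\|\le\|P_ng_{\le L}(t)\|\le e^{A'\ell+C_2(3\varepsilon\ell+1)}\big(\ell^{1/2}+1\big)\mathcal O_\tau .$$
Summing over $n$, we get $\|g_\ell(t)\|\le e^{(M-2\varepsilon)\ell}\mathcal O_\tau$ for $\ell$ large.

**Step 4: dissipation.** By (4), $\Theta_\ell(t,T)=\Theta_\ell(0,T)+o(1)$, which is at least $M$ for all sufficiently large $\ell$. Proposition 4.2 therefore gives $\|g_\ell(T)\|\le e^{-\varepsilon\ell}\mathcal O_\tau$ for all $\ell>\ell_2$, where $\ell_2\ge\ell_1$ does not depend on $g$. The remaining part $g_{\le\ell_2}(T)$ is bounded by (17). ∎

Proposition 5.2 proves the positive statement of Theorem 1 for moving crowns. For the fixed crown we have $\nu(0)=e_3$. Given a small $\delta>0$, the fixed crown then contains the moving crown of latitudes $(a+\delta,b-\delta)$ during some time interval $(0,\tau)$. Proposition 5.2 applies to this smaller crown when $\delta$ is small enough. This completes the proof of Theorem 1.

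### 5.4. Proof of Corollary 4

If $H>1/2$, the path is almost surely locally Hölder of some exponent greater than $1/2$. By Lemma 2.3 it has a finite quadratic variation, equal to $0$. If $H=1/2$, the same lemma gives the finite quadratic variation $[\nu]_t=\sigma^2t$. In both cases Theorems 1 and 3 give the stated values.

If $H<1/2$, the path is almost surely $H'$-rough for some $H'<1/2$, and so $[\nu]_T=\infty$ for every $T>0$. Theorems 1 and 2 give $T_{\min}=0$ in both columns. ∎
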